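# Lower Bounds for Canonical Descriptive Generalisation over Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical strategy of Freydenberger and Reidenbach maps a finite set of words to the least of its descriptive terminal-free E-patterns, with respect to a total and well-founded order. The known lower bound for this strategy requires an unbounded alphabet. Our first main result shows that, over any fixed alphabet with at least four letters, *no* choice of the order makes the strategy computable in polynomial time, unless every language in NP has polynomial-size circuits for infinitely many input lengths. Our second main result determines the complexity of the original, length-lexicographic strategy: over any fixed alphabet with at least two letters, it is complete for $\mathrm{FP}^{\Sigma_2^p}$. Over these alphabets, recognising telling sets of finite languages is $\Sigma_2^p$-complete, and approximating the length of a shortest descriptive pattern is $\Sigma_2^p$-hard. In contrast, *some* descriptive pattern can always be found in expected polynomial time with an NP oracle.

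*Keywords:* Inductive inference, Descriptive patterns, Canonical strategy, Telling sets, Polynomial hierarchy

## 1. Introduction

A pattern is descriptive of a set of words if its language contains the set and is minimal with this property. Freydenberger and Reidenbach [5] study learners that must converge to a descriptive pattern of the language presented to them. For terminal-free E-patterns, they propose a strategy, called Canon, that outputs a descriptive pattern of the words seen so far. Since there may be many incomparable candidates, they fix a total and well-founded order, namely the length-lexicographic one, and let Canon return the least candidate. They show that Canon converges correctly exactly on the languages that have a *telling set*.

Much less is known about the cost of a single hypothesis. By Corollary 7 of [5], a descriptive pattern cannot be computed in polynomial time unless P = NP, but the proof needs an unbounded alphabet. The final section of [5] therefore asks when Canon is efficiently computable and, in particular, what happens over a fixed alphabet.

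Earlier lower bounds do not answer this question. Angluin [1] shows that descriptive nonerasing patterns of maximum length are NP-hard to compute, which concerns one selection rule and a different class of languages. Fernau et al. [3] relate the computation of descriptive nonerasing patterns to the membership problem; see also Schmid [11]. On the positive side, Freydenberger and Kötzing [4] obtain efficient descriptive generalisation for restricted regular expressions.

A lower bound for one order would leave open the possibility that the order is just badly chosen. Our first main result (Theorem 9) therefore treats all well-founded total orders at once, including non-computable ones. Over four or more letters, none of them gives a polynomial-time strategy, unless NP has polynomial-size circuits for infinitely many input lengths.

The obstacle to such a result is that a word imposes hardly any constraint on a descriptive pattern: the pattern can cover it with additional variables, and the order may prefer such patterns. We make use of this preference. Whenever the strategy avoids a constraint by adding variables, we encode a new constraint on those variables. If it avoids that one too, its output decreases in the order. By well-foundedness, this cannot continue forever, so at some stage the strategy has to solve an NP-complete problem.

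Our second main result (Theorem 11) concerns the length-lexicographic order. Over two or more letters, Canon is complete for polynomial time with a $\Sigma_2^p$ oracle. This is one level above our randomised upper bound for finding an arbitrary descriptive pattern (Proposition 5).

Both main results concern the selection of particular descriptive patterns. We do not decide whether an arbitrary one can be found in polynomial time over a fixed alphabet.

Sections 2 and 3 contain definitions and basic tools. Section 4 deals with arbitrary orders, and Section 5 with the length-lexicographic order.

## 2. Definitions

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, and let $X=\{x_1,x_2,\dots\}$ be a set of variables, ordered by index. The empty string is $\lambda$. The *frequency* $|w|_A$ of a symbol $A$ in a string $w$ is its number of occurrences. Unless stated otherwise, a *pattern* is terminal-free, i.e., an element of $X^+$.

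For strings $\delta,w$, a *cover* of $w$ by $\delta$ is a possibly erasing morphism $\sigma$ with $\sigma(\delta)=w$. We write $\delta\to w$ if a cover exists. The E-pattern language of $\delta$ is $L(\delta):=\{w\in\Sigma^*\mid\delta\to w\}$. Patterns are *equivalent* if they have the same language, and a pattern is *succinct* if no shorter pattern is equivalent to it.

A *sample* $S$ is a finite nonempty set of nonempty words, and $\|S\|$ is their total length. A pattern $\delta$ is *consistent* with $S$ if $S\subseteq L(\delta)$. It is *descriptive* of $S$ if, in addition, no pattern $\gamma$ satisfies $S\subseteq L(\gamma)\subsetneq L(\delta)$. The set $D(S)$ of descriptive patterns is nonempty [5, Proposition 5]. A sample $S'\subseteq S$ is a *telling set* for $S$ if $D(S')\cap D(S)\ne\emptyset$.

For a total and well-founded order $\prec$ on $X^+$, let
$$\mathrm{Canon}_\prec(S):=\min\nolimits_\prec D(S).$$
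For the length-lexicographic order, we simply write Canon.

A language is in io-P/poly if some family of polynomial-size circuits decides it correctly on all inputs of infinitely many lengths. Note that the assumption $\mathrm{NP}\not\subseteq\text{io-P/poly}$ implies $\mathrm P\ne\mathrm{NP}$; the converse is not known. The class $\mathrm{FP}^{\Sigma_2^p}$ consists of the functions computable in polynomial time with a $\Sigma_2^p$ oracle. Completeness for this class refers to polynomial-time reductions that make one query.

## 3. Basic Results on Descriptive Patterns

We use the following two facts throughout.

**Theorem 1.**

1. (Jiang et al. [7]) *For all patterns $\alpha,\beta$, we have $L(\beta)\subseteq L(\alpha)$ if and only if $\alpha\to\beta$.*
2. (Holub [6], with Reidenbach and Schneider [10]) *A succinct pattern equivalent to a given pattern can be computed in polynomial time, and equivalence is decidable in polynomial time.*

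A cover $\sigma$ of $w$ by $\delta$ *marks* a variable $x$ of $\delta$ *by* a letter $A$ if $A$ occurs exactly once in $\sigma(x)$ and in the image of no other variable of $\delta$. In this case, $|\delta|_x=|w|_A$. The word $w$ *forces* $x$ if $\delta\to w$ and every cover of $w$ marks $x$.

The next lemma is essentially Reidenbach's characterisation of telltales [9]. We include a proof of the form that we need.

**Lemma 2.** *Let $\delta$ be consistent with $S$. Then $\delta$ is succinct and descriptive of $S$ if and only if every variable of $\delta$ is forced by a word of $S$.*

*Proof.* Let $\delta$ be succinct and descriptive. A morphism $h$ with $h(\delta)=\delta$ erases no variable of $\delta$, since deleting that variable would give a shorter equivalent pattern. Hence $h$ is the identity on the variables of $\delta$.

Assume that $x$ is not forced. For each word $w_i$ of $S=\{w_1,\dots,w_k\}$, choose a cover $\sigma_i$ that does not mark $x$. Let $\nu_1,\dots,\nu_k$ rename $\Sigma$ into pairwise disjoint sets of variables, and put
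$$\phi(y):=\nu_1(\sigma_1(y))\cdots\nu_k(\sigma_k(y)).$$
The pattern $\phi(\delta)$ is consistent with $S$. Thus $\psi(\phi(\delta))=\delta$ for some morphism $\psi$, and $\psi\circ\phi$ is the identity. So some variable $\nu_i(A)$ occurs once in $\phi(x)$ and in no other $\phi(y)$. Then $\sigma_i$ marks $x$, a contradiction.

Conversely, let all variables be forced, and let $\gamma=\phi(\delta)$ be consistent with $S$. If $w\in S$ forces $x$ and $\tau(\gamma)=w$, then $\tau\circ\phi$ marks $x$. Hence some variable $v_x$ occurs once in $\phi(x)$ and in no other $\phi(y)$. Mapping each $v_x$ to $x$ and erasing all other variables shows that $\gamma\to\delta$ and $|\gamma|\ge|\delta|$. ∎

**Corollary 3.**

1. *If $\delta\in D(S)$ is succinct, there is an injection $x\mapsto(w,A)$ from the variables of $\delta$ into $S\times\Sigma$ such that $|\delta|_x=|w|_A$. In particular, $|\delta|\le\|S\|$.*
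2. (cf. [5, Lemma 15]) *If $\delta\in D(S)$ is consistent with a sample $S'\supseteq S$, then $\delta\in D(S')$.*

*Proof.* For the first part, fix one cover of each word; in this cover, each letter marks at most one variable. The second part follows from the definition. ∎

For short patterns, a word over a small alphabet can stand in for a pattern with many variables. This technique is due to Jiang et al. [7]. We call a morphism $\kappa$ an *$N$-code* for a pattern $\alpha$ if each variable $x$ of $\alpha$ can be assigned $N$ distinct nonempty words, its *tags*, such that

- each tag of $x$ occurs exactly once in $\kappa(x)$,
- in $\kappa(\alpha)$, it occurs only inside the images of occurrences of $x$, and
- no two occurrences of tags in $\kappa(\alpha)$ overlap.

**Lemma 4.** *If $\kappa$ is an $N$-code for $\alpha$, $|\gamma|\le N$ and $\gamma\to\kappa(\alpha)$, then $\gamma\to\alpha$.*

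*Proof.* A cover $\sigma$ divides $\kappa(\alpha)$ at fewer than $N$ positions, and each position cuts at most one occurrence of a tag. So each $x$ has a tag $t_x$ that is never cut. Let $\phi(y)$ list, from left to right, one $x$ for each occurrence of a chosen tag $t_x$ in $\sigma(y)$. Then $\phi(\gamma)=\alpha$. ∎

We close this section with an upper bound, which limits how far Corollary 7 of [5] can be strengthened. It combines a standard random descent with the isolation technique of Valiant and Vazirani [13].

**Proposition 5.** *Some element of $D(S)$ can be computed without error in expected polynomial time with an NP oracle, even if the alphabet is part of the input.*

*Proof.* Let $n:=\|S\|$. For a consistent $\delta$, let $Y(\delta)$ be the set of consistent patterns $\gamma$ over $x_1,\dots,x_n$ with $|\gamma|\le n$ and $L(\gamma)\subsetneq L(\delta)$. By Theorem 1, membership in $Y(\delta)$ is in NP. Every consistent pattern can be shortened to a consistent image of length at most $n$: fix one cover per word, and delete the variables erased by all of them. Hence $\delta\in D(S)$ if and only if $Y(\delta)=\emptyset$.

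Start with $\delta:=x_1$. While $Y:=Y(\delta)$ is nonempty, draw a pairwise independent hash function with $2^k\ge4(n+1)^n$ values. Use the oracle to replace $\delta$ by an element of $Y$ with least hash value.

Let $\theta$ be the power of two with $1/4<\theta|Y|\le1/2$. A given $\gamma\in Y$ is the only element hashed to one of the $\theta2^k$ least values with probability at least $\theta(1-\theta|Y|)\ge1/(8|Y|)$. Moreover, $Y(\gamma)\subsetneq Y$ and $\sum_{\gamma\in Y}|Y(\gamma)|\le|Y|^2/2$. So at least a third of all $\gamma\in Y$ satisfy $|Y(\gamma)|\le\frac34|Y|$, and each round picks one of these with probability at least $1/24$. The expected number of rounds is therefore $O(n\log(n+1))$. ∎

## 4. Arbitrary Well-Founded Orders

Throughout this section, $\Sigma\supseteq\{\mathtt a,\mathtt b,\mathtt c,\mathtt d\}$. We first describe how one system of constraints is turned into the next. We then establish the properties of this step and derive the lower bound.

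### 4.1. Tasks and Their Successors

A *task* is a pair $T=(B,\mathcal A)$, where $B$ is a sample and $\mathcal A$ is a finite nonempty set of patterns of equal length. Its *size* is $\|B\|+\sum_{\alpha\in\mathcal A}|\alpha|$. A *solution* of $T$ is a pattern $\delta\in D(B)$ with $\delta\to\alpha$ for all $\alpha\in\mathcal A$. Every pattern equivalent to a solution is a solution.

A *partial Latin square* of order $m$ is an $m\times m$ array whose cells are empty or hold a number from $\{1,\dots,m\}$, such that no number is repeated in a *line* (a row or a column). A *completion* fills all empty cells and preserves this condition. Deciding whether a completion exists is NP-complete (Colbourn [2]). Let $\mathcal C_n$ be the set of completable partial Latin squares of order at most $n$ that have an empty cell. We fix a completion $\widehat P$ of every such square $P$.

Let $T=(B,\mathcal A)$ have size $n$, and let $P\in\mathcal C_n$. We shall construct

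- a sample $S(T,P)$, which encodes $\widehat P$, and
- a task $T_P$, which can be computed without knowing $\widehat P$.

**Frequencies.** A *vertex* is a pair of some $\alpha\in\mathcal A$ and a line of $P$. An *edge* is a pair of some $\alpha\in\mathcal A$ and an empty cell. It joins the corresponding row vertex $u$ and column vertex $v$, and it gives rise to two *arcs*, $(u,v)$ and $(v,u)$.

We need positive integers $g_v$ such that a multiset of vertices of a given size, at most 35, is determined by the sum of its $g_v$. Number the vertices $1,\dots,\nu$ and put
$$g_v:=\sum_{i=1}^{35}v^i\,(35\nu^{35}+1)^{i-1}.$$
In base $35\nu^{35}+1$, the digits of such a sum are the first 35 power sums of the multiset. These determine it by Newton's identities. For each arc $(u,v)$, we now define
$$g:=\max_w g_w,\qquad K:=1000\,g\,n^2,\qquad k(u,v):=K+100g+5g_u-2g_v.$$
The purpose of this choice is that
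$$\ell_u:=5k(u,v)+2k(v,u)=7K+700g+21g_u$$
does not depend on $v$.

**Encoding of patterns.** Let $\alpha\in\mathcal A$; after renaming, its variables are among $x_1,\dots,x_n$. For $R\in\{\mathtt b,\mathtt c,\mathtt d\}^+$, let $\alpha[R]$ be the image of $\alpha$ under
$$x_i\ \mapsto\ (R\,\mathtt a^K)^{10Kn}\prod_{h=(i-1)n+1}^{in}R\,\mathtt a^h\,R\,\mathtt a^{2K-h}.$$
Since $h\le n^2<K$, this is an $n$-code for $\alpha$ with tags $R\mathtt a^hR$. The word $\alpha[R]$ begins with $R$. It consists of $U$ copies of $R$, separated by runs of $\mathtt a$, and contains $UK$ letters $\mathtt a$, where
$$U:=(10Kn+2n)\,|\alpha|.$$
The number $U$ is the same for all $\alpha\in\mathcal A$.

**The sample.** Let $e$ be an edge with pattern $\alpha$, row vertex $u$ and column vertex $v$. For $1\le j\le n$, let
$$W(e,j):=\alpha\big[(\mathtt{cb})^j\,\mathtt{db}\,(\mathtt{cb})^{K-1-j}\,\mathtt c^{\,k(u,v)-K+1}\,\mathtt d^{\,k(v,u)-1}\big].$$
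The letters $\mathtt a,\mathtt b,\mathtt c,\mathtt d$ have frequencies $UK$, $UK$, $Uk(u,v)$ and $Uk(v,u)$ in this word. Writing $\widehat P(e)$ for the entry of $\widehat P$ in the cell of $e$, we put
$$S(T,P):=B\cup\{W(e,\widehat P(e))\mid e\text{ is an edge}\}.$$

**The successor task.** Let $B'$ consist of $B$ and, for each edge $e$ as above, the three words
$$\alpha[\mathtt c^{\,k(u,v)}],\qquad\alpha[\mathtt d^{\,k(v,u)}],\qquad\mu(W(e,j)),\tag{1}$$
where $\mu$ maps $\mathtt c$ and $\mathtt d$ to $\mathtt c^3$ and fixes $\mathtt a$ and $\mathtt b$. All three are morphic images of $W(e,j)$, and none depends on $j$.

For a row vertex $u$ with pattern $\alpha$, and a number $j$ missing from that row of $P$, let
$$Z(u,j):=\alpha\big[(\mathtt c^5\mathtt b)^j\,\mathtt c^2\mathtt b\,(\mathtt c^5\mathtt b)^{K-1-j}\,\mathtt c^{\,r}\big],$$
where $r$ is chosen such that the bracketed word has $\ell_u$ letters $\mathtt c$. For a column vertex $u$, the definition is the same with the exponents 5 and 2 exchanged. Then
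$$W(e,j)\to Z(u,j)\quad\text{for every edge $e$ at $u$.}\tag{2}$$
For a row, this is shown by $\mathtt c\mapsto\mathtt c^5$, $\mathtt d\mapsto\mathtt c^2$, and for a column by $\mathtt c\mapsto\mathtt c^2$, $\mathtt d\mapsto\mathtt c^5$.

To obtain equal lengths, apply $\mathtt c\mapsto\mathtt{cd}^{K-1}$ and $\mathtt a\mapsto\mathtt{ad}^{21(g-g_u)}$ to $Z(u,j)$. The result has length $UK(2+7K+721g)$, and erasing $\mathtt d$ restores $Z(u,j)$. Let $\mathcal A'$ be the set of these strings, with letters renamed to variables, and let
$$T_P:=(B',\mathcal A').$$
Thus, the solutions of $T_P$ are the patterns in $D(B')$ that cover all words $Z(u,j)$.

The task $T_P$ can be computed from $T$ and $P$ in time $n^{O(1)}$, with an absolute exponent. The same holds for $S(T,P)$ if $\widehat P$ is given as well.

### 4.2. Properties of the Construction

A *representation* of a number expresses it as a sum of terms, each of which is $K$ or the value $k(u,v)$ of an arc. Terms may be repeated, and their order is disregarded.

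**Lemma 6.** *Let $(u,v)$ be an arc.*

1. *The only representation of $k(u,v)$ is the arc $(u,v)$.*
2. *The only representation of $3k(u,v)+3k(v,u)$ consists of three copies each of $(u,v)$ and $(v,u)$.*
3. *Every representation of $\ell_u$ consists of five copies of some arc $(u,w)$ and two copies of $(w,u)$.*

*Proof.* Let $r$ be 1, 6 or 7, respectively. The number in question lies between $rK+(100r-2)g$ and $rK+(100r+21)g$. All terms are at least $K$, and $K>721g$, so there are at most $r$ terms. If fewer than $r$ of them were arcs, the sum would be at most $rK+105(r-1)g$, which is too small. So the representation consists of exactly $r$ arcs.

Let $\mathrm{out}(w)$ and $\mathrm{in}(w)$ count those of these arcs that leave and enter $w$. Subtract $r(K+100g)$ from the equation and move negative terms to the other side. Both sides are then sums of equally many numbers $g_w$, and of at most 35. Hence $5\,\mathrm{out}(w)-2\,\mathrm{in}(w)$ equals the coefficient of $g_w$ in
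$$5g_u-2g_v,\qquad9g_u+9g_v,\qquad21g_u,$$
respectively. This proves the first statement.

In the second case, $\mathrm{out}(u)$ and $\mathrm{out}(v)$ are at least 3. So both equal 3, and $\mathrm{in}(u)=\mathrm{in}(v)=3$. As there are no loops, the statement follows.

In the third case, $(\mathrm{out}(u),\mathrm{in}(u))$ is $(5,2)$, because $(7,7)$ would require loops. At every other vertex, this pair is an integer multiple of $(2,5)$. So exactly one other vertex is involved. ∎

Let $\delta$ be a succinct descriptive pattern of $S(T,P)$ or of $B'$. We call a variable of $\delta$ *old* if its frequency is at most $n$, and *new* otherwise. Every letter of a word added to $B$ has frequency at least $UK>n$. So, by Corollary 3, the old variables have at most $\|B\|<n$ occurrences in total, and each new variable has one of the following frequencies:

- $UK$.
- $Uk(u,v)$ for an arc $(u,v)$. By Corollary 3 and Lemma 6(1), there is at most one variable of this frequency. We denote it by $y_{uv}$.
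- $3U(k(u,v)+k(v,u))$ for an arc $(u,v)$. Such a *sum variable* is possible only in the case of $B'$.

We say that $\delta$ *settles* $\alpha\in\mathcal A$ if some cover of $\alpha$ by $\delta$ erases all new variables. In this case, every word $\alpha[R]$ has such a cover too.

**Lemma 7.** *If $\delta$ does not settle $\alpha$ and $|R|\le9K$, then every cover of $\alpha[R]$ by $\delta$ erases all old variables.*

*Proof.* Every factor of $\alpha[R]$ without $\mathtt a$ has length at most $9K$.

Assume that no new variable has an $\mathtt a$ in its image. The new variables form at most $n$ maximal factors of $\delta$, so they produce at most $9Kn<U$ letters. Their frequencies exceed this number, so they are all erased. By Lemma 4, applied to $\delta$ with its new variables deleted, $\delta$ settles $\alpha$, a contradiction.

Hence some new variable produces an $\mathtt a$. Since its frequency is at least $UK$, it produces every $\mathtt a$. The old variables therefore produce at most $9Kn<U$ letters. For each letter, both its frequency in $\alpha[R]$ and the number of its occurrences produced by new variables are multiples of $U$. So the old variables produce none. ∎

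All bracketed words in Section 4.1 have length at most $9K$. Thus, if $\alpha$ is not settled, we can count the occurrences of a letter in a cover, divide by $U$, and obtain a representation. Here, a sum variable counts as six arcs.

**Lemma 8.**

1. *Every solution of $T$ is in $D(S(T,P))$.*
2. *Every pattern in $D(S(T,P))$ is a solution of $T_P$.*
3. *Given $T$, $P$ and a solution of $T_P$ that is not a solution of $T$, a completion of $P$ can be computed in polynomial time.*

*Proof.* *Part 1.* A solution of $T$ covers every word $\alpha[R]$ with $\alpha\in\mathcal A$, so Corollary 3(2) applies.

*Part 2.* Let $\delta\in D(S(T,P))$; we may assume that it is succinct. It covers the words (1). By (2), it also covers every $Z(u,j)$, since $\widehat P$ puts $j$ into an empty cell of the line of $u$. By Lemma 2, it remains to show that every variable $x$ of $\delta$ is forced by a word of $B'$.

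This is clear if a word of $B$ forces $x$. Otherwise, $x$ is forced by some $W=W(e,j)$, where $e$ has pattern $\alpha$, row vertex $u$ and column vertex $v$. Then $x$ is new and no cover of $W$ erases it, so $\delta$ does not settle $\alpha$.

By Lemmas 7 and 6(1), the variables $y_{uv}$ and $y_{vu}$ exist, and every cover of $W$ marks them by $\mathtt c$ and $\mathtt d$, respectively. In particular,

$(*)$ the occurrences of $y_{uv}$ and $y_{vu}$ in $\delta$ are in the same order as those of $\mathtt c$ and $\mathtt d$ in $W$.

The same lemmas show that the first two words in (1) force $y_{uv}$ and $y_{vu}$. So let $x$ be neither of these variables. Then every cover of $W$ marks $x$ by $\mathtt a$ or $\mathtt b$. We show that $\mu(W)$ forces $x$.

Let $\sigma$ be a cover of $\mu(W)$. As $\delta$ has no sum variables, Lemmas 7 and 6(2) show that $\mathtt c$ occurs three times in each of $\sigma(y_{uv})$ and $\sigma(y_{vu})$, and in no other image. These two variables are too frequent to produce $\mathtt a$ or $\mathtt b$, so both images equal $\mathtt c^3$. Change them to $\mathtt c$ and $\mathtt d$, respectively, and call the resulting morphism $\sigma'$.

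The words $\sigma'(\delta)$ and $W$ have the same image under $\mu$. By $(*)$, they also have the same sequence of letters $\mathtt c$ and $\mathtt d$. Hence they are equal. So $\sigma'$ marks $x$ by $\mathtt a$ or $\mathtt b$, and therefore $\sigma$ does too.

*Part 3.* Using Theorem 1, replace the given solution by a succinct equivalent pattern $\delta$.

Assume that $\delta$ settles every $\alpha\in\mathcal A$. Then no word of $B'\setminus B$ forces a new variable. No word of $B$ does so either, as these words are too short. By Lemma 2, all variables are old. Because of their frequencies, they can only be forced by words of $B$. Hence $\delta\in D(B)$, and $\delta$ is a solution of $T$, a contradiction.

So some $\alpha$ is not settled. For each edge with pattern $\alpha$, row vertex $u$ and column vertex $v$, provided that $y_{uv}$ and $y_{vu}$ exist, fill its cell with
$$\text{the number of occurrences of $y_{uv}$ in $\delta$ before the first $y_{vu}$.}$$
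We claim that this completes $P$.

Let $u$ be a row vertex with pattern $\alpha$, let $j$ be missing from its row, and consider a cover of $Z(u,j)$. By Lemmas 7 and 6(3), counting $\mathtt c$ gives five copies of some arc $(u,v)$ and two of $(v,u)$. No sum variable contributes, since it would supply three copies of each of two arcs. Hence $y_{uv}\mapsto\mathtt c^5$ and $y_{vu}\mapsto\mathtt c^2$, where other letters are excluded as in Part 2, and no other variable produces $\mathtt c$.

The first $j$ runs of $\mathtt c$ in $Z(u,j)$ have length 5, and the next has length 2. A run of length 5 must come from a single $y_{uv}$, and a run of length 2 from a single $y_{vu}$. So the cell of this edge receives $j$.

For a column vertex $v$, the same reasoning gives $y_{uv}\mapsto\mathtt c^2$ and $y_{vu}\mapsto\mathtt c^5$ for some row vertex $u$. Now $j$ runs of length 2 precede a run of length 5, and the cell again receives $j$.

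Thus every line receives all its missing numbers. It has exactly that many empty cells, so we obtain a completion. The algorithm tries every $\alpha\in\mathcal A$ and checks the result. ∎

### 4.3. The Lower Bound

We can now prove our first main result.

**Theorem 9.** *Let $\Sigma$ be a fixed alphabet with $|\Sigma|\ge4$, and let $\prec$ be any total and well-founded order on $X^+$. If $\mathrm{Canon}_\prec$ can be computed on samples over $\Sigma$ in polynomial time, or even by polynomial-size circuits, then $\mathrm{NP}\subseteq\text{io-P/poly}$.*

*Proof.* We write $\delta(T,P):=\mathrm{Canon}_\prec(S(T,P))$.

Let $T$ be a task of size $n$. A *table* for $T$ contains one square $Q\in\mathcal C_{n'}$, together with $\widehat Q$, for each of the polynomially many sizes $n'$ of tasks $T_P$ with $P\in\mathcal C_n$. A task and a table define the following procedure on input $P\in\mathcal C_n$:

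1. Compute $T_P$, and look up the square $Q$ for its size.
2. Compute $\delta(T_P,Q)$.
3. Run the algorithm of Lemma 8(3) on $T$, $P$ and this pattern.

This procedure has a circuit of size at most $q(n)$, for a polynomial $q$ that depends on neither the task nor the table.

*Claim.* For infinitely many $n$, every nonempty $H\subseteq\mathcal C_n$ has a circuit of size at most $q(n)$ that completes at least a quarter of the squares in $H$.

*Proof (Claim).* Assume otherwise. Then there is an $n_0\ge2$ such that, for every $n\ge n_0$, some nonempty $H_n\subseteq\mathcal C_n$ has no such circuit. We only consider tasks whose sample contains $\mathtt a^{n_0}$ and $\mathtt b^{n_0}$. These have size at least $n_0$, and the condition passes from $T$ to $T_P$.

For a task $T$ of size $n$, call $P\in H_n$ a *miss* if $\delta(T,P)$ is not a solution of $T$. Call $T$ *open* if at least half of the squares in $H_n$ are misses. For an open task, let
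$$\rho(T):=\max\nolimits_\prec\{\delta(T,P)\mid P\text{ is a miss for }T\}.$$

The task $(\{\mathtt a^{n_0},\mathtt b^{n_0}\},\{x_1\})$ has no solution, because all descriptive patterns of its sample are equivalent to $x_1^{n_0}$. So it is open. Since $\prec$ is well-founded, there is an open task $T$ with least $\rho(T)$. Let $n$ be its size.

Let $P$ be a miss for $T$, let $n'$ be the size of $T_P$, and let $Q\in H_{n'}$. By Lemma 8(2), $\delta(T,P)$ is a solution of $T_P$. By Lemma 8(1), applied to $T_P$, it is therefore in $D(S(T_P,Q))$. Hence
$$\delta(T_P,Q)\preceq\delta(T,P)\preceq\rho(T).\tag{3}$$
This has two consequences.

First, $T_P$ is not open. Indeed, if $Q$ is a miss for $T_P$, then $\delta(T_P,Q)$ differs from the solution $\delta(T,P)$, and the first inequality in (3) is strict. An open $T_P$ would thus satisfy $\rho(T_P)\prec\rho(T)$. So $\delta(T_P,Q)$ is a solution of $T_P$ for more than half of all $Q\in H_{n'}$.

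Second, $\delta(T_P,Q)$ is never a solution of $T$. Otherwise it would be in $D(S(T,P))$ by Lemma 8(1), and then $\delta(T,P)\preceq\delta(T_P,Q)$. By (3), the two patterns would be equal, although $P$ is a miss.

Now choose a table for $T$ by drawing each entry uniformly from its set $H_{n'}$. By Lemma 8(3), the procedure completes each miss $P$ with probability greater than $1/2$. So some table makes it complete at least a quarter of $H_n$. This contradicts the choice of $H_n$. ∎ (Claim)

Let $n$ be as in the Claim. Apply the Claim repeatedly to the squares of $\mathcal C_n$ that have not yet been completed. Since $|\mathcal C_n|\le2^{O(n^3)}$, we obtain $O(n^3)$ circuits that together complete all of $\mathcal C_n$. Checking their outputs, and accepting full Latin squares directly, gives a polynomial-size circuit that decides completability for all orders up to $n$.

Every language in NP has a polynomial-time reduction that maps inputs of length $m\ge2$ to squares of order at most $m^d$, for some constant $d$. It therefore has polynomial-size circuits for the infinitely many lengths $m=\lfloor n^{1/d}\rfloor$. ∎

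## 5. The Length-Lexicographic Order

For the order used in [5], two letters suffice, and we can determine the complexity exactly.

### 5.1. Encoding Quantified Formulas

Let $F$ be a formula in conjunctive normal form with three literals per clause. Its variables are divided into *outer* variables $\xi_1,\dots,\xi_p$, with $p\ge1$, and *inner* variables. An assignment $\eta\in\{0,1\}^p$ to the outer variables is *blocking* if it cannot be extended to a satisfying assignment. Deciding whether a blocking assignment exists is $\Sigma_2^p$-complete (Stockmeyer [12]).

We first express this condition by vectors. There are coordinates $2i-1$ and $2i$ for each $\xi_i$, followed by one coordinate for each inner variable and one for each clause. Let $r$ be their number. The vector $t$ has entry 2 in the clause coordinates and entry 1 elsewhere. The vectors $v_1,\dots,v_q$ are

- two zero vectors, $v_1$ and $v_2$,
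- the unit vector of each clause coordinate, and
- one vector for each literal. It has a 1 in the coordinate of its variable, where $\xi_i$ uses $2i-1$ and $\neg\xi_i$ uses $2i$. In each clause coordinate, it counts the occurrences of the complementary literal in that clause. Its other entries are 0.

Let $e(\eta)$ have a 1 in the coordinates $2i-1+\eta_i$, for $1\le i\le p$, and 0 elsewhere. Consider the equation
$$e(\eta)+\sum_{l=1}^q m_lv_l=t,\qquad m_l\in\{0,1,2,\dots\}.\tag{4}$$
The variable coordinates require that one literal is chosen per variable, in agreement with $\eta$. The clause coordinates require that at most two literals per clause are false. So (4) is solvable if and only if $\eta$ is not blocking. Every solution has $m_l\le2$ for $l\ge3$.

Let $M:=10rq$, $h_0:=M-1-p$ and $h_l:=M+1+l-\sum_jv_l(j)$ for $1\le l\le q$. Over the variables $s,y,z,u_1,\dots,u_q$, we define
$$\delta_\eta:=z\,y^{h_0}u_1^{h_1}\cdots u_q^{h_q}\,z^{8M^2-1}\,s^{M-1-r}\cdot z\,y\,y\,z\,s\cdot G_1E_1\cdots G_rE_r,$$
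where
$$G_j:=u_1^{v_1(j)}\cdots u_q^{v_q(j)}z^{t(j)}.$$
For $i\le p$, we put $E_{2i-1}:=ys$ if $\eta_i=0$, and $E_{2i-1}:=sy$ if $\eta_i=1$. All other $E_j$ equal $s$.

The variables $s,y,u_1,\dots,u_q$ are called *light*. Their frequencies are $M,M+1,\dots,M+1+q$, all below $2M$. The frequency of $z$ exceeds $8M^2$.

The following objects do not depend on $\eta$:

- the length $\Lambda$ of $\delta_\eta$,
- the patterns $\alpha_y$ and $\alpha_s$, obtained from $\delta_\eta$ by deleting $y$ and $s$, respectively, and
- the word obtained by $z\mapsto\mathtt a$, $s\mapsto\mathtt b$ and erasing all other variables, namely
$$w:=\mathtt a^{8M^2}\,\mathtt b^{M-1-r}\cdot\mathtt{aab}\cdot\mathtt a^{t(1)}\mathtt b\cdots\mathtt a^{t(r)}\mathtt b.$$

Let $N\ge\Lambda$ and $k:=\lceil\log_2((q+3)N)\rceil$. Give each variable $N$ tags of its own, of the form $\mathtt{bba}\,A_1\mathtt a\cdots A_k\mathtt a$ with $A_i\in\{\mathtt a,\mathtt b\}$. Let $\kappa$ map each variable to the concatenation of its tags. In a concatenation of tags, $\mathtt{bb}$ occurs only at the start of a tag. So $\kappa$ is an $N$-code for $\alpha_y$ and $\alpha_s$. Finally, let
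$$S_0:=\{w,\ \mathtt b^{M+1},\ \mathtt a^{M+2},\dots,\mathtt a^{M+1+q}\},\qquad S_N:=S_0\cup\{\kappa(\alpha_y),\kappa(\alpha_s)\}.$$
Then $\|S_0\|=\Lambda$ and $N\le\|S_N\|=O(\Lambda N\log N)$.

**Lemma 10.** *Up to renaming, the succinct patterns of length at most $N$ in $D(S_N)$ are exactly the patterns $\delta_\eta$ with $\eta$ blocking. These patterns also belong to $D(S_0)$.*

*Proof.* Let $\delta\in D(S_N)$ be succinct with $|\delta|\le N$. Both letters occur more than $N$ times in $\kappa(\alpha_y)$ and in $\kappa(\alpha_s)$. By Corollary 3, we may therefore assume that the variables of $\delta$ are among $s,y,z,u_1,\dots,u_q$, with the same frequencies as in $\delta_\eta$.

By Lemma 4, $\phi(\delta)=\alpha_y$ for some $\phi$. Let $x\neq y$ be light. Since all frequencies are distinct and at least $M$, counting shows that $x$ occurs in $\delta$, once in $\phi(x)$, and in no other image. Hence $\phi(x)\in z^*xz^*$. As $xx$ is a factor of $\alpha_y$, we get $\phi(x)=x$.

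The images of $y$ and $z$, if these variables occur, lie in $z^*$. Assume that $\phi(y)\ne\lambda$. Then counting shows that $z$ is absent from $\delta$ or erased. Since $\alpha_y$ begins with a single $z$, it follows that $\phi(y)=z$, which yields too few occurrences of $z$. So $z$ occurs in $\delta$, and $\phi$ just deletes $y$.

In the same way, deleting $s$ from $\delta$ gives $\alpha_s$. These two projections determine the sequence of the remaining variables, and the numbers of $y$ and $s$ in each gap of this sequence. The only gaps containing both $y$ and $s$ are those of the factors $E_{2i-1}$ with $i\le p$. Hence $\delta=\delta_\eta$ for some $\eta$.

Every $\delta_\eta$ is consistent with $S_N$. By counting, $s$ is forced by $w$, and the other light variables are forced by the unary words. Only $w$ has a letter with the frequency of $z$. By Lemma 2, it remains to show that $w$ forces $z$ if and only if $\eta$ is blocking.

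A cover of $w$ that does not erase $z$ marks it. So consider covers that erase $z$. They mark $s$ by $\mathtt b$, and $s\mapsto\mathtt b$ because $w$ contains $\mathtt{bb}$. All other images are powers of $\mathtt a$. The second run of $\mathtt a$ in $w$ gives $y\mapsto\mathtt a$. If $u_l\mapsto\mathtt a^{m_l}$, the remaining conditions are exactly (4) and
$$h_0+\sum_{l=1}^q m_lh_l=8M^2.\tag{5}$$

If $\eta$ is blocking, (4) has no solution. Otherwise, take $m_3,\dots,m_q$ from a solution. Together with $h_0$, they contribute at most $4Mq\le4M^2$ to (5). The remainder is at least $4M^2\ge(M+1)(M+2)$. It is therefore a nonnegative integer combination of the consecutive numbers $h_1=M+2$ and $h_2=M+3$. Since $v_1=v_2=0$, we can satisfy (4) and (5) together. ∎

### 5.2. The Complexity of Canon and of Telling Sets

Lemma 10 leads to our second main result.

**Theorem 11.** *Let $\Sigma$ be a fixed alphabet with $|\Sigma|\ge2$.*

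1. *Computing Canon on samples over $\Sigma$ is complete for $\mathrm{FP}^{\Sigma_2^p}$.*
2. *For every fixed $0<\varepsilon<1/2$, it is $\Sigma_2^p$-hard to distinguish samples $S$ with a descriptive pattern of length at most $\|S\|^\varepsilon$ from those without one of length at most $\|S\|^{1-\varepsilon}$.*
3. *Given samples $S'\subseteq S$, it is $\Sigma_2^p$-complete to decide whether $S'$ is a telling set for $S$.*

*Proof.* By Lemma 2, being succinct and descriptive is a $\Sigma_2^p$ property. One guesses a cover of every word and a forcing word for every variable, and then checks all covers of the forcing words.

*Part 1.* The pattern $\mathrm{Canon}(S)$ is succinct, has length at most $\|S\|$, and numbers its variables in order of first occurrence. So it can be found by prefix search with a $\Sigma_2^p$ oracle.

For hardness, suppose that $F$ has a blocking assignment. In every $\delta_\eta$, the variables first occur in the order $z,y,u_1,\dots,u_q,s$. After renumbering, $ys$ therefore precedes $sy$. By Lemma 10, $\mathrm{Canon}(S_\Lambda)$ is the renumbered pattern $\delta_\eta$ for the lexicographically least blocking $\eta$.

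Finding this $\eta$ is hard for $\mathrm{FP}^{\Sigma_2^p}$, by an argument that goes back to Krentel [8]. Consider a polynomial-time machine with a $\Sigma_2^p$ oracle, and an input on which it makes exactly $h$ queries, whatever the answers. Let $\eta$ consist of $h$ answer bits, with 0 meaning "yes", followed by a certificate for each query and an output, all padded to fixed lengths. Require that each "yes" has a valid certificate and that the output is the one produced with these answers.

This is a coNP condition, so it can be expressed as "$\eta$ is blocking" for a formula computable in polynomial time. The true computation satisfies it. By induction over the queries, the least such $\eta$ has the correct answers, and hence the correct output.

*Part 2.* Let $N:=\Lambda^C$. For a sufficiently large constant $C$, we have $\Lambda\le\|S_N\|^\varepsilon$ and $\|S_N\|^{1-\varepsilon}\le N$. A shortest descriptive pattern is succinct. By Lemma 10, it has length $\Lambda$ if a blocking assignment exists, and length greater than $N$ otherwise.

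*Part 3.* For membership, guess a succinct $\delta\in D(S')$ and covers of the words of $S$, and apply Corollary 3. For hardness, note that succinct patterns in $D(S_0)$ have length at most $\Lambda$. By Lemma 10, $S_0$ is a telling set for $S_\Lambda$ if and only if a blocking assignment exists. ∎

All samples used in the hardness proofs of Theorems 9 and 11 contain a power of $\mathtt a$ and a power of $\mathtt b$. No pattern with a terminal symbol is consistent with such a sample. This gives the following extension.

**Corollary 12.** *Theorem 9 and the hardness statements of Theorem 11 hold, under the same conditions, if descriptiveness refers to the class of all E-pattern languages over $\Sigma$.*

## 6. Conclusion and Further Directions

We have shown that fixing a non-unary alphabet does not make Canon tractable: it is complete for $\mathrm{FP}^{\Sigma_2^p}$. Over at least four letters, no other well-founded order gives a polynomial-time strategy either, unless $\mathrm{NP}\subseteq\text{io-P/poly}$.

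Two questions concern the scope of Theorem 9. We do not know whether it holds for two or three letters. We also do not know whether its assumption can be weakened to $\mathrm P\ne\mathrm{NP}$. Our proof gives no control over the size of the task at which the descent stops, and it uses this task as advice.

Finally, our results leave open whether Corollary 7 of [5] itself holds over a fixed alphabet. They do restrict what an efficient algorithm could look like. Under the assumption above, and over at least four letters, its choices among descriptive patterns could not agree with any one well-founded order.
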